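# A Conservation Law Limits Synthetic Gradients in Stacks of Linear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Synthetic Gradient (SG) module lets a layer learn from a prediction of its error gradient. Czarnecki et al. (2017) showed that a module able to represent the true gradient preserves critical points, and that deep linear regression converges under a specially chosen schedule of learning rates. We show that a preserved critical point can be impossible to reach.

We study gradient flow on $N$ linear layers with $n$ evenly spaced linear modules, which start at zero and learn $\nu$ times faster than the network. This system has an exact conservation law. On a three-point problem with one output non-linearity, where the modules can always represent the true gradient, the law forbids convergence to a global minimum from every nearly balanced initialisation unless $\nu=\Omega(nN)$. The order is tight: $\nu$ of order $nN$ suffices for balanced square layers, under non-degeneracy conditions that the example meets. For balanced deep linear regression with non-degenerate data, square layers and a module at every layer, we also find the shape of any optimal limit. If $1\le\nu=o(N^2)$, its hidden activations follow a sine arch with height of order $N/\sqrt\nu$.

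## 1. Introduction

Under backpropagation, a layer must wait for the rest of the network before it can be updated. Jaderberg et al. (2017) removed this wait by attaching small models, trained alongside the network, that predict the gradient from local activations and the label.

Czarnecki et al. (2017) began the theory of such systems. Their Proposition 1 preserves every critical point at which the module can produce the true gradient. Their Proposition 2 gives convergence if the module tracks that gradient closely enough. Their Corollary 1 enforces tracking in deep linear regression with one module, by holding the network back whenever the module falls behind. It is natural to hope that expressive modules will eventually catch up unaided, at any fixed ratio of learning rates. We test this hope with three questions about stacks of linear layers.

**Can every preserved critical point be reached?** No. Section 2 shows that a module's slope is tied to the imbalance between its two neighbouring layers. Section 3 deduces that, from a nearly balanced start, the modules cannot all acquire much negative slope, however long they train.

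**How much faster than the network must the modules learn?** Section 4 gives an example in which, for balanced scalar layers and evenly spaced modules, the necessary and sufficient ratio has order (number of modules) × (depth). Far below that ratio, a single module makes the network blow up or repeatedly lose almost all that it has learnt, even if it starts at a global minimum.

**What remains of the effect in deep linear regression?** Section 5 shows that the same law determines the singular values of every layer in an optimal limit. They decrease towards the output, as the weight norms did in the experiments of Czarnecki et al.

Section 6 relates these results to work on other learning rules.

## 2. Chains of synthetic gradients

Consider layers $h_l=W_lh_{l-1}$ for $l=1,\dots,N$, of arbitrary widths, with $h_0=x\in\mathbb R^d$. Put $U_l=W_l\cdots W_1$ and $U_0=I$. The objective is $L(U_N)$, where
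$$L(U)=\mathbb E\,\ell(Ux,y)$$
and $\mathbb E$ averages over a finite dataset. The function $\ell$ is $C^2$ in its first argument and may contain a fixed output non-linearity. We write $g_l$ for the true gradient of $\ell$ with respect to $h_l$.

Modules sit at a set $S\subseteq\{1,\dots,N-1\}$ of $n\ge1$ layers. The learning signals are $s_N=g_N$ and, for $l<N$,
$$\tau_l=W_{l+1}^Ts_{l+1},\qquad s_l=\begin{cases}A_lh_l+B_ly+C_l,&l\in S,\\ \tau_l,&l\notin S.\end{cases}$$
Each module $M_l=[A_l\ B_l\ C_l]$ regresses on its target $\tau_l$. In the limit of small steps, training is the flow
$$\dot W_l=-\mathbb E[s_lh_{l-1}^T],\qquad \dot M_l=-\nu\,\mathbb E\big[(s_l-\tau_l)(h_l;y;1)^T\big],\qquad M_l(0)=0, \tag{1}$$
where $\nu>0$ is a constant.

### Assumptions and notation

We set $A_l=0$ for $l\notin S$. The modules are *evenly spaced* if $S=\{iN/(n+1):1\le i\le n\}$. This covers both one module in the middle and a module at every layer. Training *converges* if all $W_l$ and $M_l$ converge. The limit is then a stationary point of (1).

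Let $D_l$ be the initial value of $W_lW_l^T-W_{l+1}^TW_{l+1}$. The initialisation is *balanced* if every $D_l=0$, as for identity or square orthogonal weights. It is *nearly balanced* if every
$$D_l\preceq4\sin^2(\pi/2N)\,I.$$
This holds in a neighbourhood of each balanced initialisation, and whenever all initial weight matrices have operator norm at most $2/N$.

Let $z=(x;y;1)$, $\Sigma=\mathbb E[zz^T]$ and $T_l=\operatorname{diag}(U_l,I)$, so that module $l$ receives $T_lz$. When $\Sigma\succ0$, define
$$P_l=\mathbb E[U_l^Ts_lz^T]\,\Sigma^{-1}.$$
Then $P_l=P_{l+1}$ for $l<N$ outside $S$. For $l\in S$ we have $P_l=U_l^TM_lT_l$, whose first $d$ columns are
$$K_l=U_l^TA_lU_l.$$
This is the module's slope in input coordinates. The matrix $P_N$ is a $C^1$ function of $U_N$, and we call its first $d$ columns $K(U_N)$. This is the slope that the modules ought to learn.

### The modules in operation

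**Proposition 1.** *Along (1), for all $1\le l<N$,*
$$W_lW_l^T-W_{l+1}^TW_{l+1}=D_l+\frac{A_l+A_l^T}{\nu}. \tag{2}$$

*Proof.* We have $\dot W_lW_l^T=-\mathbb E[s_lh_l^T]$ and $W_{l+1}^T\dot W_{l+1}=-\mathbb E[\tau_lh_l^T]$. Their difference is $\dot A_l/\nu$. Add the transpose and integrate. ∎

Backpropagation satisfies (2) without the last term (Arora et al., 2018; Du et al., 2018). With a module, the errors made while learning a slope leave a permanent trace in the network. The proof does not depend on how $B_l$ and $C_l$ are trained.

We use the law through one inequality. Fix $v\in\mathbb R^d$ and put $f_l=|U_lv|^2$. Expanding $|W_l^TU_lv-\alpha U_{l-1}v|^2\ge0$ gives $|W_l^TU_lv|^2\ge2\alpha f_l-\alpha^2f_{l-1}$. Evaluating (2) on $U_lv$ then gives, for every real $\alpha$,
$$f_{l+1}\ge2\alpha f_l-\alpha^2f_{l-1}-(U_lv)^TD_l(U_lv)-\frac2\nu\,v^TK_lv. \tag{3}$$

## 3. Critical points

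Define probability weights on $S$, and a number $\varepsilon$, by
$$\sigma=\sum_{l\in S}\sin\frac{\pi l}N,\qquad p_l=\frac{\sin(\pi l/N)}\sigma,\qquad \varepsilon=\frac{\nu\sin(\pi/N)}{2\sigma}.$$
For evenly spaced modules $\sigma=\cot\frac{\pi}{2n+2}\ge\frac{n+1}2$, so
$$\varepsilon\le\frac{\pi\nu}{(n+1)N}.$$

**Theorem 1.** *From a nearly balanced initialisation, for any widths, data and loss, at every time and for every $v$,*
$$\sum_{l\in S}p_l\,v^TK_lv\ \ge\ -\varepsilon\big(|v|^2+|U_Nv|^2\big).$$

*Proof.* With $\alpha=1$, inequality (3) yields
$$\tfrac2\nu\,v^TK_lv\ge2\cos(\pi/N)f_l-f_{l-1}-f_{l+1}.$$
Multiply by $\sin(\pi l/N)$ and sum over $1\le l<N$. All interior terms on the right cancel, leaving $-\sin(\pi/N)(f_0+f_N)$. ∎

**Corollary 1.** *Suppose that $\Sigma\succ0$, the initialisation is nearly balanced, and training converges with $U_N\to U$ injective. Then for all $v$,*
$$v^TK(U)v\ge-\varepsilon\big(|v|^2+|Uv|^2\big).$$

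*Proof.* In the limit each $T_l$ is injective, so $\dot M_l=0$ implies $\mathbb E[(s_l-\tau_l)z^T]=0$. Hence all $P_l$ are equal, and $K_l=K(U)$ for $l\in S$. Apply Theorem 1. ∎

One negative direction of $K(U)$ therefore excludes an injective minimiser $U$ at all large depths, unless $\nu=\Omega(nN)$ for evenly spaced modules. We next show that this can exclude every global minimum of an easy problem.

## 4. Learning dynamics

### Artificial data

Take scalar input and output, any hidden widths, and the three points
$$(x,y)=(2,\tfrac{33}8),\quad(-2,\tfrac{33}8),\quad(1,0).$$
The network predicts $h_N^2$ under squared error, so $\ell(h,y)=\frac12(h^2-y)^2$. The three vectors $z$ are linearly independent. Writing $u=U_N$, direct calculation gives
$$L(u)=\tfrac{11}{64}+\tfrac{11}2(u^2-1)^2,\qquad K(u)=u^2\big(8u^2-\tfrac{33}4\big).$$
The global minima are $u=\pm1$, where $K=-\frac14$. The only other critical point of $L$ is $u=0$, whose loss is 33 times larger.

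With scalar layers, backpropagation solves this problem from every start with $u\ne0$. Indeed $\dot u=-L'(u)\sum_lu^2/W_l^2$, and the sum is at least $N|u|^{2-2/N}$ by the AM–GM inequality, so $u^2$ tends monotonically to 1. The increments $W_l^2-W_l(0)^2$ are all equal, so the weights converge too.

**Theorem 2.** *On the three-point problem, with any hidden widths, the following hold.*

*(a) At every value of the weights, each module can equal the true gradient on the data. The weights at stationary points of (1) are exactly the critical points of the original problem.*

*(b) If the initialisation is nearly balanced and $\varepsilon<1/8$, training does not converge to a global minimum. Any limit has $u=0$.*

*(c) From a nearly balanced initialisation, at every time,*
$$\sum_{l\in S}p_l\,\mathbb E|\langle h_l,s_l-g_l\rangle|\ \ge\ \tfrac83\big(-K(u)-\varepsilon(1+u^2)\big).$$

*Proof.* Part (a) is interpolation on three points. The other parts follow from Section 3. Details are in Supplementary Section B. ∎

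For evenly spaced modules, (b) applies whenever $\nu\le nN/(8\pi)$. At $\nu=1$ it applies to five layers with a module at each interface, and to fourteen layers with one module in the middle.

Part (c) also rules out approximate tracking near the minima. At $u=\pm1$ its right side is $\frac23-\frac{16}3\varepsilon$, while $\mathbb E|\langle h_l,g_l\rangle|=\frac43$. In this measure the relative error is at least $\frac12-4\varepsilon$, although zero error is representable.

In two cases we can prove that the loss itself fails. Let $m=2\varepsilon+2\sqrt{\varepsilon+\varepsilon^2}$, the positive root of $m^2=4\varepsilon(1+m)$.

**Theorem 3.** *Consider a solution on the three-point problem that does not blow up in finite time.*

*(a) With scalar layers, a balanced initialisation and one module,*
$$\limsup_{t\to\infty}L(u(t))\ge L(0)-11m.$$

*(b) Modify (1) so that $B_l,C_l$ are refitted by least squares at every instant, given $A_l$, from the top module down. Then for any widths, any $S$ and any nearly balanced initialisation,*
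$$\liminf_{T\to\infty}\frac1T\int_0^TL(u(t))\,dt\ge L(0)-11m.$$

*Proof.* The third point asks the weights to shrink. The first two can oppose it only through a negative slope, which Theorem 1 limits. The full argument is in Supplementary Section B. ∎

As $\varepsilon\to0$, both bounds tend to the loss of the zero network. They hold even when training starts at a global minimum.

### Convergence

The matching upper bound holds well beyond the example.

**Theorem 4.** *Let all layers be $d\times d$, let $\Sigma\succ0$, and fix a matrix $U^0$. Suppose that for some $L_1>L(U^0)$, the connected component $\mathcal K$ of $\{L\le L_1\}$ containing $U^0$ is compact and consists of invertible matrices. Suppose also that $\|\nabla L\|_F^2\ge\mu(L-L_*)$ on $\mathcal K$, where $\mu>0$ and $L_*=\min_{\mathcal K}L$.*

*Then there are $\kappa,c,C>0$, independent of $N$ and $S$, such that the following holds. If $\nu\ge\kappa nN$, training converges from every balanced initialisation with product $U^0$, and*
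$$L(U_N(t))-L_*\le Ce^{-cNt}.$$

*Proof.* A weighted sum of module errors contracts at a rate of order $\nu/n$, while the targets move at a rate of order $N$. The law (2) keeps all partial products well conditioned. See Supplementary Section B. ∎

For deep linear regression with $\Sigma\succ0$, the hypotheses hold whenever $U^0$ has lower loss than every singular matrix. This is the deficiency margin condition of Arora et al. (2019). In that case Theorem 4 gives a version of Corollary 1 of Czarnecki et al. with constant rates, any number of modules and exponential convergence.

For the three-point problem with scalar layers, the hypotheses hold if $0<|u(0)|<\sqrt2$. Take $L_1<L(0)$ and use $L'(u)^2=88u^2(L-L_*)$. **From such a balanced start, with evenly spaced modules, the ratio needed for convergence to a global minimum is $\Theta(nN)$.**

Supplementary Section A adds two results for a module at every layer. It finds the sharp constant in the obstruction, and shows that Gaussian initialisation of scalar layers defeats every polynomial ratio.

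## 5. Trained models

For plain squared error, $K(U)=U^TU\succeq0$, so Corollary 1 excludes nothing. The conservation law instead determines how the solution is spread over the layers. Write $\sigma_i$ for the $i$th largest singular value.

**Theorem 5.** *Fix data with $\Sigma\succ0$ and an invertible least-squares solution $U_*$. Let $\ell(h,y)=\frac12|h-y|^2$, let all layers be $d\times d$ and initially balanced, and put a module at every hidden layer. If training converges to a global minimum, then in the limit each $\sigma_i(W_l)$ is strictly decreasing in $l$. If moreover $N\to\infty$ with $1\le\nu=o(N^2)$, then uniformly in $l$,*
$$\sigma_i(U_l)=\sigma_i(U_*)\,\frac{N}{\pi\sqrt\nu}\Big(\sin\frac{\pi l}N+o(1)\Big).$$

*Proof.* The law (2) reduces to one scalar boundary value problem per singular value, whose solution we trap between explicit barriers. See Supplementary Section B. ∎

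Balanced backpropagation gives $\sigma_i(U_l)=\sigma_i(U_*)^{l/N}$, which is bounded at all depths. With $\nu=1$, SG training either fails to converge to a global minimum or inflates the middle of the network by a factor of order $N$.

Czarnecki et al. observed that weight norms fall towards the output when every layer has a module. Theorem 5 proves this pattern in a solvable model. Their experiments also involved non-linear units, batch normalisation, Adam and weight decay, so the comparison is qualitative.

## 6. SG and other learning rules

Balancedness is a standard tool for backpropagation (Arora et al., 2018, 2019; Du et al., 2018). Conservation laws are also known for feedback alignment (Robertson & Koyejo, 2024) and equilibrium propagation (McGinnis et al., 2026). To our knowledge, the module term in (2) and the resulting obstruction are new.

The closest convergence result for a chain of bootstrapped predictors that we know of is due to Casnici et al. (2026). They prove tracking for learnt feedback matrices, assuming bounded weights and updates, as the ratio of rates tends to infinity. Theorem 4 concerns SG modules, proves boundedness, and gives a finite ratio of optimal order. Zhang et al. (2026) study a different aspect of synthetic gradients, their estimation error and sample efficiency.

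The closest lower bounds concern delayed gradients, where a minimum loses linear stability once delay times curvature is too large (Giladi et al., 2019; Holanda & Cunha, 2026). A delay of $n/\nu$ and a curvature of $N$ would suggest our scale $nN$. However, an SG module responds at once to its input, so those analyses do not apply to it. Theorem 1 is also global: it constrains the whole trajectory.

The obstruction survives small discrete steps. Suppose all parameters are updated simultaneously on the same minibatch, with step sizes in the ratio $\nu$. The proof of Proposition 1 then gives (2) with
$$\sum_t\big(\Delta W_l\Delta W_l^T-\Delta W_{l+1}^T\Delta W_{l+1}\big)$$
added to $D_l$. From a balanced start, Theorem 1 therefore holds for as long as $\sum_t\|\Delta W_l\|^2\le4\sin^2(\pi/2N)$ in each layer.

## 7. Conclusions

Linear modules that can represent the true gradient, and that create no new critical points, can still prevent a stack of linear layers from converging to a global minimum. One output non-linearity is enough. For balanced square stacks under the conditions of Theorem 4, the worst-case ratio of learning rates required by evenly spaced modules is $\Theta(nN)$.

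Our results assume a constant ratio and plain gradient updates. Weight decay, adaptive optimisers and varying ratios break the law (2), and we make no claim about them. We also leave open whether deep linear regression converges when $\nu\ll nN$.

# Supplementary Materials

For a positive sequence $f_0,\dots,f_N$, write $\rho_l=f_l/f_{l-1}$ and
$$Q(f)_l=\frac{f_l^2}{f_{l-1}}-f_{l+1}=f_l(\rho_l-\rho_{l+1}).$$
The equation $Q(f)=\text{const}$ is a discrete form of the Liouville–Bratu–Gelfand problem (Gelfand, 1963). Barriers, and testing against a positive eigenfunction as in Theorem 1 (Kaplan, 1963), are classical tools for such problems.

## A. Additional examples

This section concerns the three-point problem with a module at every hidden layer. Put $\gamma=1/(2\nu)$.

### The sharp constant

Let $\theta>0$ solve $\theta\tanh\theta=1$, and let $\Lambda=\theta/\cosh\theta=0.6627\ldots$ This is the constant that decides when a catenoid can span two equal rings. Here the activation norms play the role of its radius.

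**Proposition 2.** *Fix $\delta\in(0,1)$ and let $N$ be large. A stationary point with $u=\pm1$ satisfying (2) with all $D_l=0$ exists if $\nu\ge(1+\delta)N^2/(16\Lambda^2)$. None exists if $\nu\le(1-\delta)N^2/(16\Lambda^2)$.*

This is a threshold for existence. We do not claim that training converges immediately above it.

*Proof.* Put $k=2\theta/N$ and $\xi_l=k(l-N/2)$. We use $\cosh(\xi-k)\cosh(\xi+k)=\cosh^2\xi+\sinh^2k$.

*Existence.* For $F_l=\cosh^2\xi_l/\cosh^2\theta$, the identity gives $-Q(F)_l=(8+o(1))\Lambda^2/N^2>\gamma$, uniformly in $l$. Minimise
$$\Psi(f)=\sum_{l=1}^N\frac{f_l}{f_{l-1}}-\gamma\sum_{l=1}^{N-1}\frac1{f_l}$$
over the box $F_l\le f_l\le1$, in which $f_0=f_N=1$.

For $0<l<N$ we have $\partial_l\Psi=(Q(f)_l+\gamma)/f_l^2$, and $Q(f)_l$ decreases in both neighbours of $f_l$. So this derivative is negative when $f_l=F_l$ and positive when $f_l=1$. The minimiser is therefore interior in these coordinates, and $Q(f)=-\gamma$.

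Take scalar weights $W_l=\sqrt{\rho_l}$ and exact modules. Their slopes are $A_l=-1/(4f_l)$, so (2) holds. For wider layers, pad with zeros.

*Non-existence.* The function $\zeta_*(\xi)=1-\xi\tanh\xi$ vanishes at $\pm\theta$ and satisfies $\zeta_*''=-2\operatorname{sech}^2(\xi)\zeta_*$. It is concave on $[-\theta,\theta]$, so there $\zeta_*\ge1-|\xi|/\theta\ge(\theta^2-\xi^2)/(2\theta^2)$.

Fix $\beta\in(0,1)$. Put $\eta=(1-\beta)/(2\theta^2)$ and $\zeta=\zeta_*+\eta(\theta^2-\xi^2)$. Then
$$\zeta''+2\beta\operatorname{sech}^2(\xi)\,\zeta\le-2\eta. \tag{4}$$

At a stationary point of the stated kind, $K_l=-\frac14$. Put $F_l=\cosh^{2\beta}\xi_l$ and $q_l=|U_l|^2/F_l$. Inequality (3) with $v=1$ and $\alpha=F_l/F_{l-1}$ becomes
$$r_lq_{l+1}-2q_l+q_{l-1}\ge\gamma\frac{F_{l-1}}{F_l^2},\qquad r_l=(1+\sinh^2k\operatorname{sech}^2\xi_l)^{2\beta}.$$
Multiply by $\zeta(\xi_l)$ and sum over $0<l<N$. Each interior $q_l$ has coefficient
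$$r_{l-1}\zeta(\xi_{l-1})-2\zeta(\xi_l)+\zeta(\xi_{l+1})\le-2\eta k^2+O(k^3)<0,$$
by (4). Dropping these terms, and using $q_0=q_N=\cosh^{-2\beta}\theta$, gives
$$\frac\gamma k\Big(\int_{-\theta}^\theta\zeta\cosh^{-2\beta}+o(1)\Big)\le2k\big(|\zeta'(\theta)|+o(1)\big)\cosh^{-2\beta}\theta.$$
As $\beta\to1$, the integral tends to $\int\zeta_*\operatorname{sech}^2=|\zeta_*'(\theta)|$. Hence $\gamma\le(8+o(1))\Lambda^2/N^2$, contradicting the assumed bound on $\nu$. ∎

### Gaussian initialisation

**Proposition 3.** *Let the layers be scalar, with independent standard Gaussian initial weights, and let $\nu=\nu_N\le e^{o(\sqrt N)}$. The probability that training converges to a global minimum tends to 0 as $N\to\infty$.*

By Section 4, backpropagation converges to a global minimum almost surely.

*Proof.* Let $w_l=W_l(0)$. Choose $t_N$ so that the numbers $\bar\rho_l=w_l^2+t_N$ are positive with product 1. Put $\bar f_l=\bar\rho_1\cdots\bar\rho_l$ and $R=\max_l\bar\rho_l$.

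Suppose training converges to a global minimum. In the limit, put $f_l=U_l^2$ and $q_l=W_l^2-\bar\rho_l$. By (2), $q_{l+1}-q_l=\gamma/f_l>0$. So the sequence
$$f_l/\bar f_l=\prod_{i\le l}(1+q_i/\bar\rho_i)$$
first decreases and then increases. It starts and ends at 1, so $f_l\le\bar f_l$.

Fix $0<l<N$. If $q_l\le-\gamma/(2f_l)$, then $q_l>-R$ gives $\gamma\le2R\bar f_l$. Otherwise $q_{l+1}>\gamma/(2f_l)$, and
$$\bar f_l/f_l=\prod_{i>l}(1+q_i/\bar\rho_i)\ge\gamma/(2Rf_l)$$
gives the same bound. Thus
$$\nu\ge\frac1{4R\min_{0<l<N}\bar f_l}. \tag{5}$$

For standard Gaussian $w$, the mean of $\log w^2$ is negative. So there is $t_*>0$ for which $\log(w^2+t_*)$ has mean zero. Put $Z_l=\sum_{i\le l}\log(w_i^2+t_*)$. Then $Z_N=O_P(\sqrt N)$. Near $t_*$, the derivative of $\sum_i\log(w_i^2+t)$ is of order $N$ with probability tending to 1. Hence $t_N-t_*=O_P(N^{-1/2})$.

Taylor expansion gives, uniformly in $l$,
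$$\log\bar f_l=Z_l+(t_N-t_*)\sum_{i\le l}(w_i^2+t_*)^{-1}+O_P(1).$$
Subtract $(l/N)\log\bar f_N=0$ and apply Kolmogorov's maximal inequality to the centred sums. This gives
$$\log\bar f_l=Z_l-(l/N)Z_N+O_P(1)$$
uniformly. By Donsker's theorem, $-N^{-1/2}\min_l\log\bar f_l$ converges in law to a positive multiple of the maximum of a Brownian bridge, which is almost surely positive. Since $\log R=O_P(\log N)$, the probability of (5) tends to 0. ∎

## B. Proofs

### Proof of Theorem 2

(a) If $U_l\ne0$, the three vectors $(h_l;y;1)$ are independent, so module $l$ can fit any values on the data. If $U_l=0$, both $\tau_l$ and $g_l$ depend on $y$ alone. They are then affine in $y$, since $y$ takes two values.

Each module thus faces a convex regression with minimum zero, and is stationary exactly when $s_l=\tau_l$ on the data. All modules are stationary exactly when $s_l=g_l$ for all $l$. In that case $\dot W_l$ is the true negative gradient.

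(b) A limit is critical for the original problem, so $uL'(u)=\langle W_N,\nabla_{W_N}L\rangle=0$. Hence $u\in\{0,\pm1\}$. If $u=\pm1$, Corollary 1 gives $-\frac14\ge-2\varepsilon$, which is false.

(c) On summing over the first two points, the terms in $B_l$ and $C_l$ cancel. Also $\langle h_l,g_l\rangle=h_Ng_N$. Therefore
$$\sum_{x=\pm2}\langle h_l,s_l\rangle=8K_l,\qquad\sum_{x=\pm2}\langle h_l,g_l\rangle=8K(u). \tag{6}$$
So $\mathbb E|\langle h_l,s_l-g_l\rangle|\ge\frac83(K_l-K(u))$. Apply Theorem 1. ∎

### Proof of Theorem 3

Since $L(u)\ge L(0)-11u^2$, it suffices to bound $u^2$. We begin with the shorter part.

(b) The third point is alone in its class, so refitting makes $s_l=\tau_l$ there for every $l<N$. Hence $s_l=g_l$ at that point, and $\langle h_l,s_l\rangle=2u^4$. With (6), for $l\in S$,
$$\tfrac d{dt}\|W_l\|_F^2=-2\,\mathbb E\langle h_l,s_l\rangle=-\tfrac43(4K_l+u^4).$$
Theorem 1 does not depend on how $B_l,C_l$ are trained, so
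$$\tfrac d{dt}\sum_{l\in S}p_l\|W_l\|_F^2\le\tfrac43\big(4\varepsilon(1+u^2)-u^4\big).$$
The sum is non-negative. Let $m_T$ be the average of $u^2$ over $[0,T]$. Integration and Jensen's inequality give $m_T^2\le4\varepsilon(1+m_T)+O(1/T)$. Hence $\limsup m_T\le m$.

(a) Suppose that $u^2\ge m_1>m$ from some time on, and move the origin of time there. Changing the sign of a hidden unit or of the output is a symmetry of (1), so we may take all weights positive. Below, $c,C>0$ may depend on the trajectory but not on time.

Let $S=\{j\}$. By (2), the first $j$ weights share a value $w$, the others share a value $\tilde w$, and the module's slope is $a=\frac\nu2(w^2-\tilde w^2)$. Put
$$U=w^j,\qquad V=\tilde w^{N-j},\qquad X=u^4/U=u^3V.$$

*Step 1: a persistent shrinking force.* Since $m_1>m$, there is $\delta\in(0,1)$ with $4\varepsilon(1+u^2)\le(1-\delta)u^4$. Theorem 1 then gives $aU\ge-(1-\delta)X/4$. It follows that
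$$\varphi:=2X-aU\le\tfrac94X,\qquad 8aU+2X\ge2\delta X.$$
When $X$ is below a small constant, $U$ is large and $V$ is small, so that $w\ge2$, $\tilde w\le1$ and $aU\ge3\nu/2$. Combining the two cases,
$$8aU+2X\ge c(1+X). \tag{7}$$

*Step 2: the label part cannot cancel it.* Let $b=(b_0,b_1)$ be the values of $B_jy+C_j$ at $y=0$ and $y=\frac{33}8$, and let $e_0=(1,0)$. The residual $s_j-\tau_j$ at the third point is $r=b_0-\varphi$. The other two residuals sum to $2b_1$. Hence
$$\dot b=-G\Pi(b-\varphi e_0),\qquad G=\frac\nu3\begin{pmatrix}1&1\\1&1+(33/8)^2\end{pmatrix},\qquad\Pi=\operatorname{diag}(1,2).$$
Since $\Pi^{1/2}G\Pi^{1/2}\succ0$ and $\Pi^{1/2}e_0=e_0$, the kernel $k(t)=e_0^Te^{-G\Pi t}e_0$ lies in $(0,e^{-\lambda t}]$ for some $\lambda>0$.

The integral $I=\int_0^t(b-\varphi e_0)$ solves $\dot I=-G\Pi I+b(0)-\varphi e_0$. Its first coordinate gives
$$\int_0^tr=O(1)-\int_0^tk(t-t')\varphi(t')\,dt'\ge-C-\tfrac94\int_0^te^{-\lambda(t-t')}X(t')\,dt'. \tag{8}$$

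*Step 3: exponential growth.* We have $3\,\mathbb E[s_jx]=8aU+2X+r$ and $\dot w=-w^{j-1}\mathbb E[s_jx]$. Thus
$$\int_0^t\mathbb E[s_jx]=\int_{w(t)}^{w(0)}\omega^{1-j}d\omega\le\frac{w(0)^2}{U(t)}\le CX(t).$$
With (7) and (8), the function $Z(t)=\int_0^t(1+X)$ satisfies
$$Z(t)\le C\Big(1+X(t)+\int_0^te^{-\lambda(t-t')}X(t')\,dt'\Big).$$
Integrating again gives $\int_0^tZ\le CZ(t)$. So $\int_0^tZ$ grows at least exponentially.

*Step 4: contradiction.* The last layer receives the true gradient, so
$$\tfrac d{dt}\tilde w^2=-2uL'(u)=-44u^2(u^2-1)\le22-22u^4.$$
Hence $\tilde w^2$ and $\int_0^tu^4$ are $O(1+t)$. Since $X\le(1+u^4)\tilde w^{N-j}$, the function $Z$ grows at most polynomially. This contradiction proves $\liminf u^2\le m$. ∎

### Proof of Theorem 4

We use a composite Lyapunov function, as is usual for systems with two time scales. Constants $c,C>0$ do not depend on $N$, $S$, $\nu$ or $\kappa$. Norms of $U_l^{\pm1}$ are operator norms, and other matrix norms are Frobenius norms. Let $R\ge1$ bound the operator norms of $U$ and $U^{-1}$ on $\mathcal K$.

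Write $S=\{l_1<\dots<l_n\}$, with $l_0=0$ and $l_{n+1}=N$. Put $E_i=P_{l_i}-P_N$, so that $E_{n+1}=0$ and $P_l-P_N=E_i$ for $l_{i-1}<l\le l_i$. With $i$ running from 1 to $n$, define
$$G=\|\nabla L(U_N)\|,\qquad e_S^2=\frac1n\sum_i\|E_i\|^2,\qquad e^2=e_S^2+\sum_i\frac{l_i-l_{i-1}}N\|E_i\|^2,$$
$$H_i=T_{l_i}^TT_{l_i},\qquad\omega_i=1+\frac in+\frac{l_i}N,\qquad\mathcal V=\frac1n\sum_i\omega_i\operatorname{tr}(E_iH_i^{-1}E_i^T).$$

*Step 1: two inequalities for the partial products.* For a unit vector $v$, put $f_l=|U_lv|^2$. Inequality (3) with $\alpha=f_l/f_{l-1}$ gives
$$f_{l+1}\ge f_l^2/f_{l-1}-2\|A_l\|f_l/\nu. \tag{9}$$
Put $v_l=U_l^{-T}v$ and $\tilde f_l=|v_l|^2$. Then $W_l^Tv_l=v_{l-1}$ and $\langle W_{l+1}v_l,v_{l+1}\rangle=\tilde f_l$. Evaluating (2) on $v_l$ and using Cauchy–Schwarz gives
$$\tilde f_{l-1}\ge\tilde f_l^2/\tilde f_{l+1}-2\|A_l\|\tilde f_l/\nu. \tag{10}$$

At time 0 both sequences are log-convex, so $\|U_l^{\pm1}\|\le R$. Also $E_i(0)=-P_N(0)$, so $\mathcal V(0)\le C$. Fix a constant $\vartheta>0$ small enough that
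$$\Phi=L-L_*+\vartheta\mathcal V$$
starts below $L_1-L_*$. Consider the maximal time interval on which
$$U_N\in\mathcal K,\qquad\|U_l^{\pm1}\|\le2R\ \text{ for all }l,\qquad\Phi\le L_1-L_*. \tag{11}$$
On this interval $ce_S^2\le\mathcal V\le Ce_S^2$, and hence $e_S\le C$.

*Step 2: the network.* With $J=\mathbb E[zx^T]$,
$$\dot W_l=-U_l^{-T}\big(U_N^T\nabla L+(P_l-P_N)J\big)U_{l-1}^T.$$
The term containing $\nabla L$ is the true negative gradient, and its norm lies between $cG$ and $CG$. Also $\sum_l\|P_l-P_N\|\le Ne$. Therefore
$$\dot L\le-cNG^2+CNGe.$$
The matrices $\Omega_l=U_l^{-1}\dot U_l=\sum_{j\le l}U_j^{-1}\dot W_jU_{j-1}$ have norm at most $CN(G+e)$. The same bound follows for $\dot P_N$ and $\frac d{dt}H_i^{-1}$.

*Step 3: the modules.* Differentiating $P_l=U_l^TM_lT_l$ at $l=l_i$ gives
$$\dot E_i=-\nu(E_i-E_{i+1})\Sigma H_i+\Omega_l^TP_l+P_l\operatorname{diag}(\Omega_l,0)-\dot P_N.$$
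The last three terms have total norm at most $CN(G+e)(1+\|E_i\|)$. With $\|E\|_\Sigma^2=\operatorname{tr}(E\Sigma E^T)$, we have
$$2\operatorname{tr}\big((E_i-E_{i+1})\Sigma E_i^T\big)\ge\|E_i\|_\Sigma^2-\|E_{i+1}\|_\Sigma^2.$$
It follows that
$$\dot{\mathcal V}\le-\frac\nu n\sum_i\omega_i\big(\|E_i\|_\Sigma^2-\|E_{i+1}\|_\Sigma^2\big)+CN(G+e)(e_S+e_S^2).$$
After summation by parts, the coefficient of $\|E_i\|_\Sigma^2$ in the sum is at least $\frac1n+\frac{l_i-l_{i-1}}N$. Since $\Sigma\succ0$ and $e_S\le C$,
$$\dot{\mathcal V}\le-c\frac\nu ne^2+CN(G+e)e.$$
Young's inequality gives $\dot\Phi\le-cNG^2-(c\nu/n-CN)e^2$. For large $\kappa$, using $G^2\ge\mu(L-L_*)$ and $\mathcal V\le Ce^2$, we obtain
$$\dot\Phi\le-cN(G^2+e^2)\le-c'N\Phi. \tag{12}$$

*Step 4: the bounds (11) persist.* By (12), $\Phi\le\Phi(0)<L_1-L_*$. Thus $L<L_1$, and $U_N$ stays in the interior of $\mathcal K$.

Next, $A_l=U_l^{-T}K_lU_l^{-1}$ gives $\sum_l\|A_l\|\le C\sum_i(1+\|E_i\|)\le Cn$. By (9), (10) and (11), for large $\kappa$ the second differences of $\log f_l$ and $\log\tilde f_l$ are at least $-C\|A_l\|/\nu$. The Dirichlet Green's function of the path $\{0,\dots,N\}$ is non-negative and at most $N/4$. Hence
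$$\max(\log f_l,\log\tilde f_l)\le2\log R+CnN/\nu\le2\log R+C/\kappa.$$
For large $\kappa$ this gives $\|U_l^{\pm1}\|\le3R/2$.

Every condition in (11) therefore holds strictly, and all parameters are bounded. So the solution exists and satisfies (11) for all time, and (12) gives the stated rate.

Finally, (12) shows that $\int_t^\infty(G^2+e^2)$ decays exponentially. By Cauchy–Schwarz on unit intervals, $G+e$ is integrable, so the weights converge. Since $E_i\to0$, the modules $M_l=U_l^{-T}P_lT_l^{-1}$ converge too. ∎

### Proof of Theorem 5

*Step 1: reduction to scalars.* In the limit $K_l=U_*^TU_*$, as in the proof of Corollary 1. So $A_l=V_l^TV_l$ with $V_l=W_N\cdots W_{l+1}$, and (2) reads
$$W_lW_l^T=W_{l+1}^TW_{l+1}+\tfrac2\nu V_l^TV_l.$$
Define increasing functions of $q>0$ by
$$\rho_N(q)=q,\qquad\rho_l=\rho_{l+1}+\tfrac2\nu\prod_{j>l}\rho_j.$$
Let $Y=W_NW_N^T$. We claim that $W_l=O_l^T\rho_l(Y)^{1/2}O_{l-1}$ for orthogonal matrices $O_l$, with $O_N=I$.

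For $l=N$ this is the polar decomposition. If it holds above $l$, the displayed law gives $W_lW_l^T=O_l^T\rho_l(Y)O_l$. The polar decomposition of $O_lW_l$ then proves it for $l$.

Let $q$ be the $i$th largest eigenvalue of $Y$. Then $\sigma_i(W_l)^2=\rho_l(q)$, which strictly decreases in $l$. Moreover $f_l=\sigma_i(U_l)^2=\prod_{j\le l}\rho_j(q)$ solves
$$Q(f)_l=\gamma:=2\sigma_i(U_*)^2/\nu,\qquad f_0=1,\qquad f_N=\sigma_i(U_*)^2.$$
Under $1\le\nu=o(N^2)$, the number $\gamma$ is bounded and $\gamma N^2\to\infty$.

*Step 2: comparison.* Suppose positive sequences satisfy $Q(f)\le\gamma\le Q(F)$, with $f\le F$ at both ends. Then $f\le F$ everywhere. Otherwise $f/F$ has an interior maximum above 1, say at $l$. There $f_l/f_{l-1}\ge F_l/F_{l-1}$ and $f_{l+1}/f_l\le F_{l+1}/F_l$. So $Q(f)_l\ge(f_l/F_l)Q(F)_l>\gamma$, a contradiction.

*Step 3: barriers.* Let $F_l=a\sin^p\xi_l$, where the $\xi_l\in(0,\pi)$ have constant spacing $k$. The identity $\sin(\xi-k)\sin(\xi+k)=\sin^2\xi-\sin^2k$ gives
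$$Q(F)_l=a\sin^p\xi_l\Big(\frac{\sin\xi_l}{\sin\xi_{l-1}}\Big)^p\Big[1-\Big(1-\frac{\sin^2k}{\sin^2\xi_l}\Big)^p\Big].$$
Fix a small $\delta>0$.

For the upper barrier, take
$$p=2,\qquad k=\frac{\pi-2\delta}N,\qquad\xi_l=\delta+kl,\qquad a=\frac{(1+\delta)\gamma}{2k^2}.$$
Then $Q(F)_l=(1+\delta+o(1))\gamma$ uniformly in $l$, and both end values tend to infinity. So $f\le F$ for large $N$.

For the lower barrier, take
$$p=2+\delta,\qquad k=\frac\pi{N+2},\qquad\xi_l=k(l+1),\qquad a=\frac\gamma{(1+\delta)pk^2}.$$
Bernoulli's inequality and $\sin\xi_l/\sin\xi_{l-1}\le1+1/l$ give
$$Q(F)_l\le\frac\gamma{1+\delta}(\sin\xi_l)^\delta(1+1/l)^p.$$
For $l\le\sqrt N$ the sine factor tends to 0 uniformly. For $l>\sqrt N$ the last factor tends to 1 uniformly. Thus $Q(F)\le\gamma$ for large $N$. The end values are at most $\gamma k^\delta\to0$, so $F\le f$.

Letting $N\to\infty$ and then $\delta\to0$ gives, uniformly in $l$,
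$$f_l=\frac{\gamma N^2}{2\pi^2}\Big(\sin^2\frac{\pi l}N+o(1)\Big).$$
Taking square roots completes the proof. ∎
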